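# How much can variable-wise percentages improve the quantile classifier? Sharp bounds for independent log-concave variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile classifiers can use the same percentages for all variables or different ones for each. We determine how close either kind can come to the Bayes rule when the population quantiles are known and the percentages and weights are chosen optimally. We consider two equally probable classes and $p\to\infty$ independent, location-shifted, log-concave variables. The variables are individually weak, jointly informative, and satisfy a Lindeberg condition.

Let the Bayes error be $e^{-\mathcal E^*}$, and put $L=\log(p/\mathcal E^*)$. With $m$ percentages per variable and $x=L/m$, the worst-case attainable fraction of $\mathcal E^*$ is asymptotically $(2/x)\tanh(x/2)$ for variable-wise percentages and $1+1/x-\coth x$ for common ones. For $m=1$ these fractions are $2/L$ and $1/L$, so variable-wise percentages improve the worst case by a factor of exactly two. For $m=1$ we also find the largest improvement on an individual problem. It is $L$, or $L/2$ if the common classifier may change the signs of variables.

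## 1 Introduction

Quantiles offer a simple way to classify high-dimensional observations with skewed or heavy-tailed distributions. Hennig and Viroli (2016) extended the median classifier of Hall et al. (2009) to the original quantile classifier (OQC), which uses one percentage for all variables. In their experiments this common percentage was hard to beat, once sign changes had aligned the skewness of the variables. Lai and McLeod (2020) added variable weights, and Pritchard and Liu (2020) selected a percentage for each variable.

Berrettini et al. (2024) estimate both a percentage and a weight for every variable from an asymmetric Laplace likelihood. They prove that the parameters of this variable-wise quantile classifier (VWQC) are consistent. They note that this does not establish optimality for classification, and they ask for a theory with $p\to\infty$. The high-dimensional results of Hall et al. (2009) and Hennig and Viroli (2016) give conditions under which the error tends to zero. They do not measure what variable-wise percentages can add.

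We measure this for two equally probable classes and independent, location-shifted, log-concave variables, under a weak-signal condition and a Lindeberg condition (A1–A3 below). We use population quantiles and allow optimal weights, also when the percentages are common. The losses we find therefore cannot be removed by better estimation of the parameters.

Write the Bayes error as $e^{-\mathcal E^*}$ and let $L=\log(p/\mathcal E^*)$. With $m$ percentages per variable, the worst-case fraction of the exponent $\mathcal E^*$ that can be attained is asymptotically $V(L/m)$ for variable-wise percentages and $W(L/m)$ for common ones, where
$$
V(x)=\frac2x\tanh\frac x2,\qquad W(x)=1+\frac1x-\coth x .
$$
This holds for every sequence $m=m_p$. For fixed $m$ the two fractions are asymptotic to $2m/L$ and $m/L$. Retaining 90% of the exponent requires about $0.86L$ variable-wise percentages or about $3.3L$ common ones.

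For $m=1$, which is the case used by the OQC and the VWQC, the largest possible ratios of exponents under A1–A3 are as follows.

| Comparison | Largest ratio, asymptotically |
|---|---|
| Bayes rule to variable-wise percentages | $L/2$ |
| Bayes rule to a common percentage, with or without sign changes | $L$ |
| Variable-wise percentages to a common percentage | $L$ |
| Variable-wise percentages to a common percentage with sign changes | $L/2$ |

The closest earlier results concern quantisation. By Bhatt et al. (2021) and Pensia et al. (2024, Corollary 3.4 and Lemma 3.6), $m$ thresholds on a likelihood ratio can retain a fraction of order $\min\{1,m/\log(1/h)\}$ of a small squared Hellinger distance $h$, and this order is optimal. Kazemi et al. (2025) treat further divergences. A logarithmic loss is thus to be expected. However, these results hold up to constant factors (1800 in the cited corollary), and their thresholds are adapted to a single pair of distributions. The comparison above needs exact constants, and it needs percentages that are shared by many different distributions.

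In estimation problems, Feng et al. (2024) show that composite quantile regression can have arbitrarily low efficiency under log-concavity. Wang and Gao (2026) use quantiles to characterise optimal rates of location estimation for symmetric log-concave densities.

Section 2 defines the classifiers and states the assumptions. Section 3 proves that the fractions $V$ and $W$ can be attained, and Section 4 shows that they cannot be improved. Section 5 determines the largest gain from variable-wise percentages and examines the likelihood fit. Section 6 concludes.

## 2 The quantile classifier and its error exponent

### 2.1 Common and variable-wise percentages

Let $\Pi_1,\Pi_2$ be equally probable populations on $\mathbb R^p$, with expectations $\mathbb E_1,\mathbb E_2$. Let $q_{kj}(\theta)$ be the $\theta$-quantile of variable $j$ in $\Pi_k$. The quantile discrepancy is
$$
\Phi_{kj}(z,\theta)=\big(\theta+(1-2\theta)1[z\le q_{kj}(\theta)]\big)\,|z-q_{kj}(\theta)| .
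$$
Classification uses the differences
$$
D_j(z,\theta)=\Phi_{2j}(z,\theta)-\Phi_{1j}(z,\theta)=\int_{q_{1j}(\theta)}^{q_{2j}(\theta)}\big(1[z\le \xi]-\theta\big)\,d\xi. \tag{1}
$$
Given sets $S_j\subset(0,1)$ of at most $m$ percentages and weights $\lambda_{j\theta}\ge0$, an observation $\mathbf z$ is assigned to $\Pi_1$ if
$$
\sum_{j=1}^p\sum_{\theta\in S_j}\lambda_{j\theta}D_j(z_j,\theta)>0, \tag{2}
$$
and to $\Pi_2$ otherwise.

The *exponent* of a classifier is minus the logarithm of its misclassification probability. The supremum of the exponents of the rules (2) is denoted by

- $\mathcal E_m^{\rm var}$ if the sets $S_j$ are unrestricted;
- $\mathcal E_m^{\rm com}$ if $S_1=\dots=S_p$;
- $\mathcal E_m^{\pm}$ if every $S_j$ equals $S$ or $1-S$, for a single set $S$.

The last case amounts to common percentages after arbitrary sign changes of the variables. With $\mathcal E^*$ the exponent of the Bayes rule,
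$$
\mathcal E_m^{\rm com}\le\mathcal E_m^{\pm}\le\mathcal E_m^{\rm var}\le\mathcal E^*.
$$

The OQC has $m=1$, a common percentage and equal weights. The *population VWQC* has $m=1$, and its parameters $(\lambda_j,\theta_j)$ minimise
$$
\lambda M_j(\theta)-\log\{\lambda\theta(1-\theta)\},\qquad M_j(\theta)=\tfrac12\sum_{k=1}^2\mathbb E_k\Phi_{kj}(Z_j,\theta). \tag{3}
$$
These parameters are the limits in the consistency theorem of Berrettini et al. (2024), provided that the upper bound on $\lambda$ imposed there is inactive.

### 2.2 Assumptions and the Bayes exponent

Let $f_j$ and $g_j$ be the densities of variable $j$ in $\Pi_1$ and $\Pi_2$, and let $\ell_j=\log(f_j/g_j)\in[-\infty,\infty]$. Define
$$
h_j=\int(\sqrt{f_j}-\sqrt{g_j})^2,\qquad h_j(\eta)=\int_{|\ell_j|>\eta}(\sqrt{f_j}-\sqrt{g_j})^2,
$$
and put $H=\sum_jh_j$ and $H(\eta)=\sum_jh_j(\eta)$. We call $h_j$ the squared Hellinger distance. All distributions may depend on $p$, and limits refer to $p\to\infty$.

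**A1** The variables are independent within classes, each $f_j$ is log-concave, and $g_j=f_j(\cdot-\delta_j)$.

**A2** $\max_jh_j\to0$ and $H\to\infty$.

**A3** $H(\eta)/H\to0$ for every $\eta>0$.

A2 says that the variables are individually weak but jointly separate the classes. A3 is a Lindeberg condition. It follows from A1 and A2 for normal, logistic or Laplace variables, for example. It fails for exponential variables, which are covered by the last part of Theorem 1.

Throughout, $C$ denotes an absolute constant and $C_\eta$ a constant depending only on $\eta$. Their values may change from line to line.

**Lemma 1.** *Consider independent variables with densities $f_j,g_j$ with respect to arbitrary measures, and suppose $\bar h=\max_jh_j\le1$. For $0<\eta\le1$,*
$$
\frac H2\le\mathcal E^*\le\frac H2+C\big\{(\eta+\bar h)H+H(\eta)+\sqrt H+1\big\}.
$$

**Proof:** Let $a_j=\int\sqrt{f_jg_j}=1-h_j/2$, and let $\tilde{\mathbb E}$ refer to the product of the densities $\sqrt{f_jg_j}/a_j$. The Bayes error equals
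$$
\tfrac12\Big(\prod_ja_j\Big)\,\tilde{\mathbb E}\exp\Big(-\tfrac12\Big|\sum_j\ell_j\Big|\Big).
$$
This gives the lower bound. By Jensen's inequality it also gives
$$
\mathcal E^*\le\log2+\tfrac12H+C\bar hH+\tfrac12\tilde{\mathbb E}\Big|\sum_j\ell_j\Big|.
$$

Put $\omega(y)=2\cosh(y/2)-2$. Then $y^2\le4\omega(y)$ and $|2\sinh(y/2)-y|\le C\min(|y|,1)\,\omega(y)$. On $\{f_jg_j>0\}$,
$$
(\sqrt{f_j}-\sqrt{g_j})^2=\sqrt{f_jg_j}\,\omega(\ell_j),\qquad f_j-g_j=2\sqrt{f_jg_j}\sinh(\ell_j/2).
$$
The integral of $f_j-g_j$ over this set is minus its integral over the complement, so its modulus is at most $h_j(\eta)$. Hence
$$
\tilde{\mathbb E}\ell_j^2\le8h_j,\qquad |\tilde{\mathbb E}\ell_j|\le C\{\eta h_j+h_j(\eta)\}.
$$
The upper bound follows by independence. ∎

Under A2, therefore, $H/2\le\mathcal E^*\le CH$ for large $p$, and $L=\log(p/\mathcal E^*)\to\infty$. If A3 also holds, then $\mathcal E^*\sim H/2$.

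## 3 Guaranteed efficiency

The functions $xV(x)=2\tanh(x/2)$ and $xW(x)=1-2x/(e^{2x}-1)$ are increasing and concave, and they vanish at zero. Thus $V$ and $W$ are decreasing, and multiplying their argument by $1+o(1)$ multiplies their value by $1+o(1)$, uniformly. Both tend to 1 as $x\to0$. As $x\to\infty$, $V(x)\sim2/x$ and $W(x)\sim1/x$.

**Theorem 1.** *Under A1–A3, for every sequence $m=m_p\ge1$,*
$$
\mathcal E_m^{\rm var}\ge(1-o(1))\,V(L/m)\,\mathcal E^*,\qquad
\mathcal E_m^{\rm com}\ge(1-o(1))\,W(L/m)\,\mathcal E^*.
$$
*Under A1 and A2 alone, both inequalities hold for large $p$ with an absolute positive constant in place of $1-o(1)$, and the first holds unchanged if $m=o(L)$.*

The proof has two parts. We first bound the exponent of (2) by how well the score of each variable is approximated by a step function. We then construct such approximations from randomly shifted grids.

### 3.1 From scores to classifiers

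Consider one variable and omit its index. The case $\delta=0$ is trivial. Exchanging the classes changes the signs of $\delta$, $\ell$ and $D$, so in the proofs we may assume $\delta>0$.

Let $F$ and $q$ be the distribution and quantile functions of $f$, and define
$$
J(u)=|\delta|f(q(u)),\qquad \psi(u)=J'(u)=|\delta|(\log f)'(q(u)),\qquad 0<u<1 .
$$
By log-concavity, $\psi$ is nonincreasing and $J$ is concave. Hence $J(u)/u$ is nonincreasing, which means that $\log F$ is concave.

Let $\sigma=\delta(\log f)'$ inside the support of $f$. Set $\sigma=+\infty$ to the left of the support and $\sigma=-\infty$ to its right. For $\delta>0$, concavity of $\log f$ gives
$$
\sigma(z)\le\ell(z)\le\sigma(z-\delta)\quad\text{a.e. on }\{f+g>0\}. \tag{4}
$$

Norms and inner products refer to $L^2(0,1)$. A set $S$ divides $(0,1)$ into intervals, called cells, and $P_S$ is the orthogonal projection that averages over each cell. The quantity $\|P_S\psi\|^2$ is classical in the theory of optimally spaced sample quantiles (Ogawa, 1951; Eubank, 1981).

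Call $\phi$ *admissible at level $\eta$* if it is nonincreasing and
$$
\int_0^1\phi=0,\qquad|\phi|\le\eta,\qquad\int_0^u\phi\le J(u)\quad(0<u<1).
$$

**Lemma 2.** *Let $\phi$ be admissible at level $\eta\le1$, and let $S$ be finite. There are weights $\lambda_\theta\ge0$ such that $Y=\sum_{\theta\in S}\lambda_\theta D(Z,\theta)$ satisfies*
$$
\max\{\mathbb E_1e^{-Y/2},\ \mathbb E_2e^{Y/2}\}\le\exp\{-(1-C\eta)\|P_S\phi\|^2/8\}.
$$

**Proof:** The function $\gamma=P_S\phi$ is nonincreasing and has mean zero, so
$$
\gamma(u)=\sum_{\theta\in S}y_\theta(1[u\le\theta]-\theta),\qquad y_\theta\ge0 .
$$
Use this formula on all of $[0,1]$, and take $\lambda_\theta=y_\theta/\delta$. By (1),
$$
Y=\int_0^1\gamma(F(Z-r\delta))\,dr .
$$

Let $K(u)=\int_0^u\phi$. This function is nonnegative and $\eta$-Lipschitz, and
$$
\sum_\theta y_\theta K(\theta)=\langle\gamma,\phi\rangle=\|\gamma\|^2 .
$$
Admissibility gives $\delta f\ge K\circ F$ a.e. on $\mathbb R$. For either sign, the function $d(r)=|F(q(\theta)\pm r\delta)-\theta|$ therefore satisfies $d(0)=0$ and $d'\ge K(\theta)-\eta d$ a.e. Consequently
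$$
|F(q(\theta)\pm r\delta)-\theta|\ge e^{-\eta}rK(\theta),\qquad0\le r\le1. \tag{5}
$$

The step function $e^{-\gamma/2}$ jumps upwards by at least $e^{-\eta/2}y_\theta/2$ at $\theta$. Under $\Pi_1$, the event $F(Z-r\delta)\le\theta$ has probability $F(q(\theta)+r\delta)$. So (5) yields
$$
\mathbb E_1e^{-\gamma(F(Z-r\delta))/2}\le\int_0^1e^{-\gamma/2}-\frac r2e^{-3\eta/2}\|\gamma\|^2
\le1+\Big(\frac{e^{\eta/2}}8-\frac r2e^{-3\eta/2}\Big)\|\gamma\|^2 .
$$
Jensen's inequality and integration over $r$ give the bound for $\Pi_1$. For $\Pi_2$ the same argument applies to $e^{\gamma/2}$, with the minus sign in (5) and $1-r$ in place of $r$. ∎

Suppose $\phi_j$ is admissible at level $\eta$ for variable $j$. By independence and Markov's inequality, any sets $S_j$ then admit a rule (2) with exponent at least
$$
\frac{1-C\eta}8\sum_j\|P_{S_j}\phi_j\|^2. \tag{6}
$$

**Lemma 3.** *Let $0<\eta\le1/2$.*

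*(a) There is a function $\phi$, admissible at level $2\eta$, with $\|\phi\|^2\ge4e^{-\eta}\{h-h(\eta)\}-C_\eta h^2$.*

*(b) If $h\le(1-e^{-\eta/2})^2/2$, there is a function $\phi$ with at most two values, admissible at level $\eta$, with $\|\phi\|^2\ge\eta^2h(\eta)/4$.*

**Proof:** (a) Let $T$ denote truncation to $[-\eta,\eta]$. Put $b=\int_0^1T\psi$ and $\phi=T\psi-b$. The function $J(u)-\int_0^u\phi$ has the nonincreasing derivative $\psi-T\psi+b$ and nonnegative limits at both endpoints. It is therefore nonnegative, and $\phi$ is admissible.

By (4),
$$
(\sqrt f-\sqrt g)^2(z)\le
\begin{cases}
\frac14e^\eta f(z-\delta)\,\{T\sigma(z-\delta)\}_+^2&\text{if }0\le\ell(z)\le\eta,\\[2pt]
\frac14e^\eta f(z)\,\{T\sigma(z)\}_-^2&\text{if }-\eta\le\ell(z)<0 .
\end{cases}
$$
Integration gives
$$
4e^{-\eta}\{h-h(\eta)\}\le\|T\psi\|^2=\|\phi\|^2+b^2 .
$$
Again by (4), $\int(T\ell)g\le b\le\int(T\ell)f$. Both integrands differ from $f-g$ by at most $C_\eta(\sqrt f-\sqrt g)^2$. On $\{|\ell|\le\eta\}$ this is Taylor's formula, and elsewhere it holds because $f+g\le C_\eta(\sqrt f-\sqrt g)^2$. Hence $|b|\le C_\eta h$.

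(b) Assume $h(\eta)>0$. Reflecting the variable and exchanging the classes preserves $\delta$, reverses the sign of $\ell$, and replaces $J(u)$ by $J(1-u)$. We may thus assume that $\{\ell>\eta\}$ contributes at least half of $h(\eta)$.

Since $\ell$ is nonincreasing, this set is a half-line $(-\infty,z_1)$, up to a set of probability zero in both classes. We have
$$
h(\eta)/2\le F(z_1)\le h/(1-e^{-\eta/2})^2\le1/2 .
$$
Put $\theta=e^{-\eta}F(z_1)$. Then $F(z_1-\delta)\le\theta$, so $z_1-\delta\le q(\theta)<z_1$. The concave function $\log F$ increases by $\eta$ between $q(\theta)$ and $z_1$, which gives $J(\theta)\ge\eta\theta$.

Let $\phi=\eta$ on $(0,\theta]$ and $\phi=-\eta\theta/(1-\theta)$ on $(\theta,1)$. It is admissible by concavity of $J$, and $\|\phi\|^2\ge\eta^2\theta\ge\eta^2h(\eta)/4$. ∎

### 3.2 Choosing the percentages

For a percentage $\theta$ with logit $t=\log\{\theta/(1-\theta)\}$, define
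$$
k_t(u)=\frac{1[u\le\theta]-\theta}{\sqrt{\theta(1-\theta)}},\qquad\kappa_S(t)=\|P_Sk_t\|^2 .
$$
The function $k_t$ is the normalised score of an asymmetric Laplace distribution. A direct calculation gives $\langle k_s,k_t\rangle=e^{-|s-t|/2}$.

Let $\theta\le\theta'$ have logits $s\le t$. If both lie in a cell $(\alpha,\beta)$, then
$$
\langle k_s-P_Sk_s,k_t\rangle=\frac{(\theta-\alpha)(\beta-\theta')}{(\beta-\alpha)\,\theta(1-\theta')}\,\langle k_s,k_t\rangle. \tag{7}
$$
Otherwise the left side is zero. The fraction in (7) is nonincreasing in $\theta'$ and equals $1-\kappa_S(s)$ at $\theta'=\theta$. Therefore
$$
\kappa_S(s)\langle k_s,k_t\rangle\le\langle P_Sk_s,k_t\rangle\le\langle k_s,k_t\rangle,\qquad s\le t. \tag{8}
$$

On a cell whose endpoints have logits $c-x$ and $c+x$, (7) gives
$$
\kappa_S(t)=1-\frac{\cosh x-\cosh(t-c)}{\sinh x},\qquad\frac1{2x}\int_{c-x}^{c+x}\kappa_S(t)\,dt=W(x). \tag{9}
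$$
On an outer cell whose inner endpoint has logit $s$, it gives $\kappa_S(t)=e^{-|t-s|}$. In particular, $\kappa_S$ is 1-Lipschitz.

**Lemma 4.** *Let $\phi$ be nonincreasing with mean zero and $|\phi|\le1$. Let $\Lambda>0$ and $m\ge1$.*

*(a) There is a set $S$ of at most $m$ percentages with*
$$
\|P_S\phi\|^2\ge V(\Lambda/m)\|\phi\|^2-4e^{-\Lambda/2}\|\phi\| .
$$

*(b) There is a random set $S$ of $m$ percentages, whose law does not depend on $\phi$, with*
$$
\mathbb E\|P_S\phi\|^2\ge W(\Lambda/m)\|\phi\|^2-8e^{-\Lambda}.
$$

Part (a) randomises logarithmic quantisation, a classical device (Smith, 1957) that Pensia et al. (2024) also use.

**Proof:** Put $x=\Lambda/m$.

(a) Let $b=e^{-\Lambda/2}$ and let $U$ be uniform on $[0,x)$. Obtain $r$ by rounding the nonzero values of $\phi$ towards zero to the grid
$$
\{be^{U+ix}:i\in\mathbb Z\}\cup\{-be^{-U-ix}:i\in\mathbb Z\},
$$
and put $r=0$ where $\phi=0$. The grid points with modulus in $(b,1]$ correspond to the nonzero points of $U+x\mathbb Z$ in $[-\Lambda/2,\Lambda/2]$. Almost surely there are $m$ of them.

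The monotone function $r_0=r\,1[|r|>b]$ thus has a set $S$ of at most $m$ jumps. For $c>0$ we have $\|\phi-P_S\phi\|\le\|\phi-cr_0\|$, and so
$$
\|P_S\phi\|^2\ge2c\langle\phi,r_0\rangle-c^2\|r_0\|^2\ge2c\langle\phi,r\rangle-c^2\|r\|^2-2cb\|\phi\| .
$$
Wherever $\phi(u)\ne0$, the variable $\log\{\phi(u)/r(u)\}$ is uniform on $[0,x)$. With $a_i=(1-e^{-ix})/(ix)$, the right side therefore has expectation
$$
(2ca_1-c^2a_2)\|\phi\|^2-2cb\|\phi\| .
$$
Choose $c=a_1/a_2=2/(1+e^{-x})\le2$. Since $a_1^2/a_2=V(x)$, some value of $U$ gives the claim.

(b) Let $S'$ consist of the percentages with logits in $U+2x\mathbb Z$, where $U$ is now uniform on $[0,2x)$. By (9), $\mathbb E\kappa_{S'}(s)=W(x)$ for every $s$. By (8),
$$
\mathbb E\langle P_{S'}k_s,k_t\rangle\ge W(x)\langle k_s,k_t\rangle\quad\text{for all }s,t .
$$
Now $\phi(u)=\int(1[u\le\theta]-\theta)\,(-d\phi)(\theta)$ a.e., so $\phi=\int k_t\,\mu(dt)$ for a finite nonnegative measure $\mu$. Integrating against $\mu\otimes\mu$ gives
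$$
\mathbb E\|P_{S'}\phi\|^2\ge W(x)\|\phi\|^2 .
$$

Let $S$ consist of the points of $S'$ with logits in $[-\Lambda,\Lambda]$. Almost surely there are $m$ of them. Extend the value of $P_{S'}\phi$ on the $S'$-cell just below $\min S$ down to 0, and its value on the cell just above $\max S$ up to 1. The resulting function is constant on the cells of $S$. It differs from $P_{S'}\phi$ by at most 2, on a set of measure at most $2e^{-\Lambda}$. Hence
$$
\|P_{S'}\phi\|^2-\|P_S\phi\|^2=\|P_{S'}\phi-P_SP_{S'}\phi\|^2\le8e^{-\Lambda}.\qquad∎
$$

**Proof of Theorem 1:** Take $\Lambda=L+4\log L$, so that $\Lambda\sim L$ and $pe^{-\Lambda}=\mathcal E^*/L^4$. Fix a small $\eta>0$. Suppose that the $\phi_j$ are admissible at level $2\eta$, and that $N=\sum_j\|\phi_j\|^2$ is at least a fixed positive multiple of $H$.

Sum the inequalities of Lemma 4 over $j$. In part (b), use the same random set for all variables and then choose a realisation that does at least as well as the average. By the Cauchy–Schwarz inequality, the remainder terms sum to at most $4\sqrt{N\mathcal E^*}/L^2$ in (a). They sum to $8\mathcal E^*/L^4$ in (b). Both are $o(N/L)$, whereas $V(L/m)$ and $W(L/m)$ are at least $(1-o(1))/L$. By (6),
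$$
\mathcal E_m^{\rm var}\ge(1-C\eta-o(1))V(L/m)\frac N8,\qquad
\mathcal E_m^{\rm com}\ge(1-C\eta-o(1))W(L/m)\frac N8. \tag{10}
$$
Under A1–A3, Lemma 3(a) provides $N\ge(4e^{-\eta}-o(1))H$, and $\mathcal E^*\sim H/2$. Letting $\eta\downarrow0$ proves the main assertion.

Without A3, fix $\eta$ as a sufficiently small absolute constant. Use Lemma 3(a) if $H(\eta)\le H/2$ and Lemma 3(b) otherwise. In both cases $N\ge H/C$ for large $p$, so (10) gives the bounds up to an absolute constant.

Finally, let $m=o(L)$. Every subsequence has a further subsequence along which either A3 holds, or $H(\eta)/H$ is bounded away from zero for some $\eta$, and hence for all smaller $\eta$. The first case has been treated. In the second, apply (6) to the functions of Lemma 3(b), with $S_j$ the jump point of $\phi_j$. This shows that $\mathcal E_1^{\rm var}/\mathcal E^*$ is bounded away from zero, while $V(L/m)\to0$. ∎

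## 4 Least favourable distributions

We now show that neither $V$ nor $W$ can be improved, even with intercepts, negative weights or nonlinear combinations of the differences (1).

**Theorem 2.** *Let $e_p/\log p\to\infty$ and $e_p/p\to0$. There are two sequences of problems that satisfy A1–A3, have symmetric marginal densities and have $\mathcal E^*\sim e_p$, such that the following holds for every sequence $m=m_p\ge1$.*

*(a) In the first, the variables are identically distributed within each class, and*
$$
\mathcal E_m^{\rm var}\le(1+o(1))\,V(L/m)\,\mathcal E^* .
$$

*(b) In the second,*
$$
\mathcal E_m^{\rm com}\le\mathcal E_m^{\pm}\le(1+o(1))\,W(L/m)\,\mathcal E^* .
$$

*Both bounds remain true if (2) is replaced by an arbitrary measurable function of the $D_j(z_j,\theta)$, $\theta\in S_j$.*

The examples are built from their scores. Let $\psi\ne0$ be bounded and nonincreasing with mean zero. Put
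$$
\delta=1,\qquad J(u)=\int_0^u\psi,\qquad q(u)=\int_{1/2}^u\frac{dv}{J(v)} .
$$
Since $0<J(u)\le\|\psi\|_\infty\min(u,1-u)$, the function $q$ maps $(0,1)$ onto $\mathbb R$. It is the quantile function of a positive log-concave density $f$ with $(\log f)'\circ q=\psi$. We first bound the information that the differences (1) carry about the class of such a variable.

**Lemma 5.** *In this construction, suppose $|\psi|\le\eta\le1/16$. Then $|\ell|\le\eta$ and $h=(1+O(\sqrt\eta))\|\psi\|^2/4$. If $|S|\le m$, there is a statistic that determines all $D(Z,\theta)$, $\theta\in S$, whose log-likelihood ratio is bounded in modulus by $\eta$, and whose squared Hellinger distance is at most*
$$
\tfrac14\|P_S\psi\|^2+Cm\eta^{1/4}\|\psi\|^2 .
$$

**Proof:** By (4), $|\ell|\le\eta$. Combining (4) with $(b-a)^2\le2(b|b|-a|a|)$ for $a\le b$ gives
$$
\int(\ell-\sigma)^2f\le2\int\sigma|\sigma|\,\{f(\cdot+1)-f\}\le2(e^\eta-1)\|\psi\|^2 .
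$$
The variable $F(Z)$ is uniform under $\Pi_1$. Under $\Pi_2$ it has density $1-\zeta$, where $\zeta=1-e^{-\ell\circ q}$. The last display implies $\|\zeta-\psi\|\le C\sqrt\eta\|\psi\|$.

On any sub-$\sigma$-field $\mathcal G$ of the Borel sets of $(0,1)$, the likelihood ratio is $1-\mathbb E_1[\zeta\mid\mathcal G]\in[e^{-\eta},e^\eta]$. The squared Hellinger distance on $\mathcal G$ is therefore
$$
\tfrac14\big\|\mathbb E_1[\psi\mid\mathcal G]\big\|^2+O(\sqrt\eta)\|\psi\|^2. \tag{11}
$$
Taking all Borel sets gives the formula for $h$.

As a function of $F(Z)$, the difference $D(Z,\theta)$ is constant on each side of the window $I_\theta=[\theta,F(q(\theta)+1)]$. Let the statistic report $F(Z)$ if it falls in one of the windows, and only its cell otherwise. Let $\mathcal G$ be the corresponding $\sigma$-field. We have
$$
|I_\theta|\le e^\eta J(\theta)\le2\eta\min(\theta,1-\theta).
$$
So the interval $I'_\theta=[\theta,\theta+\sqrt\eta\min(\theta,1-\theta)]$ contains $I_\theta$, and $|I_\theta|\le2\sqrt\eta\,|I'_\theta|$. Monotonicity gives $\psi(u)^2\le\|\psi\|^2/\min(u,1-u)$, and hence
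$$
\int_{I'_\theta}\psi^2\le2\sqrt\eta\,\|\psi\|^2. \tag{12}
$$

We compare $\|\mathbb E_1[\psi\mid\mathcal G]\|^2$ with $\|P_S\psi\|^2$ cell by cell. The leftmost cell contributes equally to both. Let $B$ be a cell with left endpoint $\theta\in S$. The right endpoints of the windows increase with $\theta$, so the part of $B$ outside all windows is $B'=B\setminus I_\theta$.

If $B\subset I'_\theta$, its contribution is bounded by (12). Otherwise $|B'|\ge(1-2\sqrt\eta)|B|$, so the unit vectors $1_B/\sqrt{|B|}$ and $1_{B'}/\sqrt{|B'|}$ are at distance at most $2\eta^{1/4}$. The contribution of $B$ is then
$$
\int_{I_\theta}\psi^2+\frac{(\int_{B'}\psi)^2}{|B'|}\le\frac{(\int_B\psi)^2}{|B|}+C\eta^{1/4}\|\psi\|^2 .
$$
Sum over the cells and apply (11). ∎

**Proof of Theorem 2:** Put
$$
L_0=\log(p/e_p),\qquad A=L_0-\sqrt{L_0},\qquad\tau=1/(1+e^A).
$$
Given nonzero finite nonnegative measures $\mu_j$ on $[-A,A]$, let $\psi_j$ be the positive multiple of $\int k_t\,\mu_j(dt)$ with $\|\psi_j\|^2=8e_p/p$. This function is monotone, and it is constant on $(0,\tau)$ and on $(1-\tau,1)$. Thus
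$$
\|\psi_j\|_\infty\le\|\psi_j\|/\sqrt\tau\le\eta_p:=4e^{-\sqrt{L_0}/2}.
$$
By Lemmas 1 and 5, the resulting problems satisfy A1–A3, with $\mathcal E^*\sim e_p$ and $L\sim A$. A symmetric $\mu_j$ gives a symmetric density.

For $m>L^2$, both $V(L/m)$ and $W(L/m)$ are $1-o(1)$ and there is nothing to prove. Let $m\le L^2$, so that $m\eta_p^{1/4}=o(1/L)$. Define
$$
R=\frac1p\sum_j\frac{\|P_{S_j}\psi_j\|^2}{\|\psi_j\|^2}.
$$
Apply Lemma 1 to the statistics of Lemma 5. Since $e_p/L\to\infty$, every classifier based on the differences $D_j(z_j,\theta)$, $\theta\in S_j$, has exponent at most
$$
\{(1+o(1))R+o(1/L)\}\,e_p, \tag{13}
$$
uniformly in the sets $S_j$.

It remains to bound $R$. We may assume that the sets are nonempty and that all logits lie in $[-A,A]$. Indeed, $\psi_j$ is constant on $(0,\tau)$, so replacing all percentages below $\tau$ by $\tau$ cannot decrease $\|P_{S_j}\psi_j\|$. The same holds at the other end. For a set $S$, write $s_1<s_2<\cdots$ for its logits and $d_i=s_{i+1}-s_i$ for the gaps. There are at most $m-1$ gaps, and their sum is at most $2A$.

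(a) Let every $\mu_j$ equal the measure $\mu$ with density $1/4$ on $[-A,A]$ and an additional mass $1/2$ at each endpoint. For $\chi=\int k_t\,\mu(dt)$, integration gives
$$
\langle\chi,k_s\rangle=1\quad(|s|\le A),\qquad\|\chi\|^2=1+A/2 .
$$
The function $P_S\chi$ is the projection of $\chi$ onto the span of the $k_{s_i}$. An orthogonal basis of this span consists of $k_{s_1}$ and the functions $k_{s_{i+1}}-e^{-d_i/2}k_{s_i}$. The latter have squared norms $1-e^{-d_i}$ and inner products $1-e^{-d_i/2}$ with $\chi$. By concavity of $\tanh$ on $[0,\infty)$,
$$
\|P_S\chi\|^2=1+\sum_i\tanh\frac{d_i}4\le\min\Big\{m,\ 1+m\tanh\frac A{2m}\Big\}\le(1+o(1))\frac A2V(A/m).
$$
For the last step, use the first term of the minimum if $m\le\sqrt A$ and the second otherwise. Hence $R\le(1+o(1))V(L/m)$, and (13) proves (a).

(b) Let $\mu_j$ have unit masses at $t_j$ and $-t_j$, where $t_j=\sqrt A+(A-\sqrt A)j/p$. By symmetry, $\|P_{1-S}\psi_j\|=\|P_S\psi_j\|$, so it suffices to consider $S_j=S$ for all $j$. By (8),
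$$
\frac{\|P_S\psi_j\|^2}{\|\psi_j\|^2}\le\frac{\kappa_S(t_j)+\kappa_S(-t_j)}2+e^{-t_j}.
$$
Since $\kappa_S$ is 1-Lipschitz,
$$
R\le\frac1{2(A-\sqrt A)}\int_{\mathbb R}\kappa_S+\frac Ap+e^{-\sqrt A}.
$$
The last two terms are $o(1/L)$. By (9), the concavity of $xW(x)$ and the bound $xW(x)\le1$,
$$
\int_{\mathbb R}\kappa_S=2+\sum_id_iW(d_i/2)\le\min\{2m,\ 2+2AW(A/m)\}\le(1+o(1))\,2AW(A/m).
$$
The last step uses the same distinction of cases as in (a). Hence $R\le(1+o(1))W(L/m)$, and (13) proves (b). ∎

The density in (a) is a cosine with exponential tails. Every percentage in $[\tau,1-\tau]$ is equally informative for it, and none is very informative. The same equalising property underlies the sine quantiser of Chen and Varshney (2010). The measure $\mu$ and the sum of hyperbolic tangents are familiar from the magnitude of subsets of the line (Leinster and Willerton, 2013).

The densities in (b) are flat with exponential tails. Each has two highly informative percentages, but these differ between variables.

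## 5 The gain from variable-wise percentages

### 5.1 The largest possible gain

For $m=1$, Theorems 1 and 2 show that variable-wise percentages double the worst-case efficiency. On an individual problem the gain can be much larger, and the sign changes introduced by Hennig and Viroli (2016) halve its maximum.

**Theorem 3.** *Under A1–A3,*
$$
\mathcal E_1^{\rm var}\le(1+o(1))\,L\,\mathcal E_1^{\rm com},\qquad
\mathcal E_1^{\rm var}\le(1+o(1))\,\frac L2\,\mathcal E_1^{\pm}.
$$
*For every $e_p$ as in Theorem 2, there is a sequence of problems satisfying A1–A3, with $\mathcal E^*\sim e_p$, for which both bounds are asymptotic equalities and the population VWQC is a Bayes rule.*

**Proof:** The first bound follows from Theorem 1 and $\mathcal E_1^{\rm var}\le\mathcal E^*$. For the second, we bound the exponent available from arbitrary percentages $\theta_1,\dots,\theta_p$. We then recover a fraction $2/L$ of it with one percentage and sign changes.

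Fix a small $\eta>0$ and put $v_j=\theta_j(1-\theta_j)$. The difference $D_j(Z_j,\theta_j)$ is a function of $Z_j$ clipped to the interval between the two class quantiles. Call variable $j$ *regular* if $J_j(\theta_j)\le\eta v_j$. In the next two steps we omit $j$, take $\delta>0$ and write $q=q(\theta)$.

*Regular variables.* Let $\rho=\delta f/\{F(1-F)\}$, so that $\rho(q)=J(\theta)/v\le\eta$. Concavity of $J$ gives $-J(u)/(1-u)\le\psi(u)\le J(u)/u$. The logarithmic derivatives of $f$, $F$ and $1-F$ are therefore bounded in modulus by $\rho/\delta$, and $|(1/\rho)'|\le3/\delta$.

For $\eta\le1/6$ it follows that $\rho\le2\rho(q)$ on $[q-\delta,q+\delta]$, and that $f$, $F$ and $1-F$ vary there by factors $1+O(\eta)$. In particular, this interval lies inside the support.

Under $\Pi_1$, the two atoms of the clipped variable have masses $\theta$ and $(1+O(\eta))(1-\theta)$. Each mass differs between the classes by $(1+O(\eta))J(\theta)$. Between the atoms, the probability is $O(J(\theta))$ and $|\ell|\le2J(\theta)/v$. So the clipped variable has log-likelihood ratio $O(\eta)$ and squared Hellinger distance
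$$
(1+O(\eta))\,w/4,\qquad w=J(\theta)^2/v .
$$
Clipping cannot increase the Hellinger distance, so $w\le Ch$.

*Other variables.* By the reflection used in Lemma 3, we may assume $\theta\le1/2$. Then $J(\theta)/\theta>\eta/2$, and concavity of $\log F$ gives $F(q-\delta)\le e^{-\eta/2}\theta$.

Let $B=(-\infty,q]$ if $F(q+\delta)\le2\theta$, and let $B=(-\infty,q+\delta]$ otherwise. In both cases
$$
\int_Bg\le e^{-\eta/2}\int_Bf,\qquad F(q+\delta)\le2\int_Bf .
$$
The first inequality implies
$$
(1-e^{-\eta/4})\int_Bf\le\int_{\ell>\eta/4}f\le C_\eta h(\eta/4).
$$
The squared Hellinger distance of the clipped variable is at most its $L^1$ distance, which is at most $2F(q+\delta)\le C_\eta h(\eta/4)$. By A3, these variables contribute $o(H)$ in total.

*Comparison.* Apply Lemma 1 to the clipped variables. Uniformly in the $\theta_j$, every rule with these percentages has exponent at most
$$
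\frac18\sum_{j\text{ regular}}w_j+C\eta H+o(H). \tag{14}
$$

Let $t_j$ be the logit of $\theta_j$. For regular $j$, the function $\phi_j=\sqrt{w_j}\,k_{t_j}$ is admissible at level $\eta$, because its integral is piecewise linear with a single peak at $(\theta_j,J_j(\theta_j))$. For other $j$, put $\phi_j=0$. Take $\Lambda=L+4\log L$. For regular $j$ we have $w_j\le v_j\le e^{-|t_j|}$, so those with $|t_j|>\Lambda$ contribute $o(H)$ to (14).

Draw $s$ from the distribution on $[0,\Lambda]$ with density $1/(2+\Lambda)$ and an additional mass $1/(2+\Lambda)$ at each endpoint. Then
$$
\mathbb Ee^{-|s-t|}=\frac2{2+\Lambda},\qquad0\le t\le\Lambda .
$$
Give variable $j$ the percentage with logit $s$ if $t_j\ge0$, and the one with logit $-s$ otherwise. For regular $j$ this gives $\|P_{S_j}\phi_j\|^2=w_je^{-|s-|t_j||}$. Choosing a value of $s$ that is at least as good as the average, and comparing (6) with (14), we obtain
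$$
\mathcal E_1^{\rm var}\le(1+\Lambda/2)\,\mathcal E_1^{\pm}+C\eta H+o(H).
$$
By Theorem 1, $H=O(L\mathcal E_1^\pm)$. Letting $\eta\downarrow0$ proves the second bound.

*Equality.* In the construction of Theorem 2, let $\mu_j$ be a unit mass at $t_j=-A+2Aj/p$. The variables are then asymmetric Laplace. Criterion (3) is the expected negative log-likelihood of a correctly specified, identifiable model, so it selects the true parameters. The sum in (2) is then the log-likelihood ratio, as Lai and McLeod (2020) observed for this model. Hence $\mathcal E_1^{\rm var}=\mathcal E^*$.

For a common percentage with logit $s$,
$$
R=\frac1p\sum_je^{-|s-t_j|}\le\frac1A+\frac{2A}p .
$$
With sign changes, $R$ is at most twice this bound. By (13),
$$
\mathcal E_1^{\rm com}\le(1+o(1))\mathcal E^*/L,\qquad\mathcal E_1^\pm\le(2+o(1))\mathcal E^*/L.\qquad∎
$$

### 5.2 The likelihood fit

In the last example the likelihood fit realises the largest possible gain. It does not, however, attain the guarantee of Theorem 1.

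**Proposition 1.** *For every $0<\alpha<1/2$ there is a sequence of problems satisfying A1–A3, with identical symmetric marginals and $\mathcal E^*\sim p^\alpha$, on which the error of the population VWQC tends to $1/2$. On the same problems, the OQC with a suitable percentage has exponent at least $(1/2-o(1))p^\alpha$.*

**Proof:** Use the construction of Theorem 2 with $e_p=p^\alpha$, and let every $\mu_j$ have unit masses at $\pm A$. Then $J$ equals a constant $a$ on $[\tau,1-\tau]$ and decreases linearly to zero on either side. From $\|\psi\|^2=2a^2/\tau$ we get $pa^2=4\tau e_p$.

The cell $(0,\tau)$ carries half of $\|\psi\|^2$, and $\psi$ is constant on it. Apply (6) with $\phi_j=\psi$ and $S_j=\{\tau\}$. The weights from Lemma 2 are all equal, so this proves the claim about the OQC.

Minimising (3) over $\lambda$ leaves $1+\log[M(\theta)/\{\theta(1-\theta)\}]$. We have $M''=-q'=-1/J$ and $M(0+)=M(1-)=0$. Therefore
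$$
\Xi(\theta)=M(\theta)-\frac{\theta(1-\theta)}{2a}
$$
is concave and symmetric, vanishes at 0 and 1, and equals a constant $c>0$ on $[\tau,1-\tau]$.

On that interval, $\Xi(\theta)/\{\theta(1-\theta)\}\ge4c$, with equality only at $\theta=1/2$. Outside it, concavity shows that the ratio is at least $c/\tau$, which exceeds $4c$ for large $p$. So the fit selects the median for every variable.

For large $p$, both class densities equal $a$ between the two medians. The atoms of the clipped variable have masses $(\frac12,\frac12-a)$ in one class and $(\frac12-a,\frac12)$ in the other. The squared Hellinger distances of the clipped variables thus sum to at most
$$
4pa^2=16\tau e_p=p^{2\alpha-1+o(1)}\to0 .
$$
The total variation distance between their two joint laws tends to zero, and so the error tends to $1/2$. ∎

In both examples of this section the minimiser of (3) is unique, and the fitted weights tend to zero: $\lambda_j\le2\eta_p$ in the first and $\lambda_j\le8a$ in the second. Any fixed upper bound on the weights is eventually inactive, so the consistency theorem of Berrettini et al. (2024) applies for every large $p$.

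## 6 Conclusion

For many weak, independent, location-shifted log-concave variables satisfying a Lindeberg condition, the functions $V$ and $W$ describe exactly what optimally tuned quantile classifiers can guarantee. With one percentage per variable, no choice of parameters guarantees more than a fraction $(2+o(1))/L$ of the Bayes exponent. Variable-wise weights with a common percentage already guarantee half of that.

A fixed fraction of the exponent requires a number of percentages proportional to $L$. Variable-wise percentages matter most when high efficiency is wanted. For small $\varepsilon$, a fraction $1-\varepsilon$ requires about $L/\sqrt{12\varepsilon}$ variable-wise percentages, compared with about $L/(3\varepsilon)$ common ones.

The results concern two classes and population quantiles. They do not determine how many training observations are needed to attain the bounds. It also remains open whether $W$, and $V$ when $m$ is of order $L$ or larger, stay exact without A3.
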